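# Sharp Identifiability Thresholds for ReLU Neural Networks of Any Width and Depth via LASSO Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dimension $p$ is very large, $\ell_1$ minimization recovers an $s$-sparse linear model from $2s\log p$ Gaussian samples and no fewer. For two-layer ReLU networks, Li, Wang and Ding showed that a multiple of $\log^4 p$ samples suffices if the width is known and the neurons are incoherent. We determine the exact threshold, for networks of any width and any fixed depth. The LASSO stably identifies a network above $n=2\kappa\log p$ and fails below it, where $\kappa$ solves a variational problem in the relevant variables alone. The constant is finite for every two-layer network with distinct hyperplanes fitted by two-layer networks. For a natural family of networks with $s$ nonzero weights, the threshold is $\frac{4\pi}{\pi-2}s\log p$, however wide or deep the fitted network is, provided it has a linear skip connection. For unlimited width we also obtain the limiting learning curve for an arbitrary regression function, and show that interpolating noisy labels is consistent in very high dimension. The analysis rests on a restricted isometry inequality for deep networks with the optimal leading constant.

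## I. Introduction

Suppose that a response depends on a few of $p$ Gaussian inputs, and that the sample size $n$ is of order $\log p$. If the dependence is linear, the LASSO [2] is understood down to constants. Recovery of $s$ coefficients has a phase transition at $n=2s\log p$ [3], [4], and the risk of the minimum $\ell_1$-norm interpolant is known precisely [5], [6].

Less is known for neural networks. Sparse penalties give risk bounds that are logarithmic in $p$ [7], [8], and adaptive penalties select variables consistently in fixed dimension [9]. Ma et al. [10] observed a phase transition for LASSO networks in simulations. With weight decay, transitions at $n$ proportional to $p$ have been proved for simple planted models [11], and exact asymptotics are available for quadratic activations [12]. Uniform convergence bounds with sharp constants [5], [13] rely on Gordon's comparison theorem, and concern predictors built from one linear function of the input.

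The closest work is that of Li, Wang and Ding [1]. They minimize $\|W\|_1$ over two-layer ReLU networks with exactly $r$ neurons, subject to a training error of at most $\sigma$. If the true network has $r$ incoherent neurons and $s$ nonzero weights, they recover its parameters within $O(\sigma)$ from order $s^3r^{13}\log^4p$ samples. They leave wide and deep networks open.

We study two questions. First, exactly how many samples does the LASSO need to identify a network, and which property of the network decides this? Second, what does it learn when there are too few samples, or when the data do not come from a network?

Both answers follow from one fact. Put
$$\tau=\sqrt{2\log p/n}.$$
By spending $\ell_1$ mass $t$ on irrelevant inputs, a neuron can add to its pre-activation any training vector of root mean square about $\tau t$. We prove that irrelevant inputs can do nothing more, even when they are chosen from the data and passed through several nonlinear layers. The LASSO is therefore asymptotically equivalent to a deterministic problem without irrelevant inputs. No convexity is needed, so the result covers the estimator of [1] itself. We know of no earlier exact threshold or learning curve for $\ell_1$-regularized ReLU networks.

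Several ingredients are borrowed. The first half of the fact above is a sharp form of the quotient property [14]. We use the path norm [15], path sampling in the manner of [16], and the optimistic rate of [17]. That trainable biases can absorb independent inputs underlies the population result of [18]. Measuring error by perturbations of neurons resembles the all-layer margin [19]. Our examples use dual certificates, as in [20], [21]. The main additional step is a concentration bound for selected columns (Lemma 3). It bounds all partial sums at once, as one does for the generalized random energy model [22].

Section II states the results, Section III evaluates the threshold, and Section IV concludes. The proofs are in the Appendix.

## II. Main result

### A. Notation

The inputs are $x\sim\mathcal N(0,I_p)$. The relevant set $S$ has size $d\ge1$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable; for a fitted network it refers to a fresh observation. We write $\|\cdot\|_n$ for the root mean square over the sample. Constants $C$ may change from line to line.

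### B. Formulation

An *architecture* is a finite directed acyclic graph of ReLU neurons and one linear output node, together with a set $I$ of *entry nodes* that are connected to all $p$ inputs. All weights, and the biases of all neurons, are free. The *depth* is the largest number of ReLU neurons on a path, so a two-layer network has depth one. If the output node is in $I$, we say that there is a *skip connection*, and the output then has a free bias. Otherwise the output bias is optional.

The fitted network is taken from a class $\mathcal A$ of one of two types:

- **(a)** all networks with one fixed architecture;
- **(b)** all networks from any collection of architectures that have a skip connection and depth at most $L$.

Type (b) allows unlimited width.

For $v\in I$, let $w_v\in\mathbb R^p$ be the input weights of $v$. Let $\omega_v$ be the sum, over all paths from $v$ to the output, of the absolute product of the weights on the path. For the output itself, $\omega_v=1$. Define
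$$\ell_k(\theta)=\sum_{v\in I}\omega_v|w_{vk}|,\qquad R_T(\theta)=\sum_{k\in T}\ell_k(\theta),\qquad R=R_S+R_{S^c}.$$
Thus $R$ is the $\ell_1$ path norm, and
$$|f_\theta(x)-f_\theta(x')|\le\sum_k\ell_k(\theta)|x_k-x'_k|. \tag{1}$$
The LASSO is
$$\min_{\theta\in\mathcal A}R(\theta)\quad\text{subject to}\quad\|y-f_\theta\|_n\le\sigma. \tag{2}$$
For two-layer networks of width $r$ with no skip connection or output bias, rescaling the output weights to $\pm1$ turns (2) into the estimator of [1].

Let $\mathcal A_S$ consist of the networks in $\mathcal A$ with no weights on $S^c$. Fixing $x_{S^c}=z$ only changes biases, so it turns $\theta$ into a network $\theta^z\in\mathcal A_S$. If $(x_S,y)$ is independent of $x_{S^c}$, then
$$R(\theta^z)=R_S(\theta),\qquad \mathbb E_z\|y-f_{\theta^z}\|^2=\|y-f_\theta\|^2. \tag{3}$$

In the *teacher model*, $y_i=f^\star(x_i)+\xi_i$, where $f^\star=f_{\theta^\star}$ is nonconstant and $\theta^\star\in\mathcal A_S$. The noise satisfies $\|\xi\|_n\le\sigma$ and may depend arbitrarily on the inputs. Put $R^\star=R(\theta^\star)$.

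A *solution* is a feasible $\hat\theta$ whose norm is at most $1+1/n$ times the infimum in (2), and at most $R^\star$ in the teacher model. Every minimizer is a solution. We write $\hat f=f_{\hat\theta}$.

### C. Main result

**Assumption 1.** If $\theta_j\in\mathcal A_S$ and $\|f_{\theta_j}-f^\star\|\to0$, then $\liminf R(\theta_j)\ge R^\star$.

This says that the teacher is a cheapest representation of its own function. Section III verifies it in examples.

A *perturbation* $e=(e_v)_{v\in I}$ is a family of square-integrable random variables defined jointly with $x_S$. Let $f_{\theta,e}$ be the output when $e_v$ is added to the pre-activation of each $v\in I$, and put $|e|_\theta=\sum_v\omega_v\|e_v\|$. Call $c\ge0$ *admissible* if, for all $\theta_j\in\mathcal A_S$ and all perturbations $e_j$,
$$\|f_{\theta_j,e_j}-f^\star\|\to0\quad\Longrightarrow\quad\liminf\big(R(\theta_j)+c\,|e_j|_{\theta_j}\big)\ge R^\star .$$
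With $\inf\emptyset=\infty$ and $0/0=0$, define
$$\kappa=\inf\{c^2:c\text{ admissible}\},\qquad \bar\kappa=\sup_{\theta\in\mathcal A_S}\frac{(R^\star-R(\theta))_+^2}{\|f_\theta-f^\star\|^2}. \tag{4}$$
Neither quantity depends on $p$. Since $\|f_{\theta,e}-f_\theta\|\le|e|_\theta$, we have $\kappa\le\bar\kappa$.

For type (b), $\kappa=\bar\kappa\ge1$. The equality follows by adding $f^\star-f_\theta$ at the output node. The lower bound follows from (1) by taking $f_\theta\equiv f^\star(0)$.

**Theorem 1 (Sharp threshold).** *Fix $\mathcal A$ and a teacher satisfying Assumption 1, and let $n,p\to\infty$.*

*(i) Suppose $\liminf n/\log p>2\kappa$. For every $\eta>0$ there is $\sigma_0>0$ such that the following holds with probability tending to one. For all $\sigma\in[0,\sigma_0]$ and all noise vectors, every solution satisfies*
$$\|\hat f-f^\star\|+R_{S^c}(\hat\theta)\le\eta .$$

*(ii) Suppose $\limsup n/\log p<2\kappa$ and $\xi=0$. There is $c_0>0$ such that, for every fixed $\sigma>0$, with probability tending to one every solution satisfies $\|\hat f-f^\star\|\ge c_0$. For type (b), this also holds at $\sigma=0$.*

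For the estimator of [1], the same threshold governs recovery of the parameters.

**Corollary 1 (Parameter recovery).** *Let $f^\star(x)=\sum_{j=1}^ra_j^\star\,\mathrm{relu}(w_j^{\star\top}x+b_j^\star)$, with $a_j^\star=\pm1$, $w_j^\star\ne0$ and distinct hyperplanes. Suppose that no nonempty subfamily of the vectors $a_j^\star(w_j^\star,b_j^\star)$ sums to zero. Let $\mathcal A$ be the class of [1]. Then Assumption 1 holds and $\kappa<\infty$.*

*If $\liminf n/\log p>2\kappa$, there are $c_1,\sigma_0>0$ such that, with probability tending to one, for all $\sigma\in[0,\sigma_0]$ and all noise vectors, every solution satisfies*
$$\hat a=a^\star,\qquad\|\hat W-W^\star\|_1+\|\hat b-b^\star\|_1\le c_1\sigma$$
*after a permutation of the neurons. If $\limsup n/\log p<2\kappa$, no such $c_1,\sigma_0$ exist.*

**Remark 1 (Interpretation).** For a fixed teacher, Corollary 1 removes incoherence and replaces $\log^4p$ by a necessary and sufficient sample size. The condition on sums is needed, because reversing the signs of $(w_j^\star,b_j^\star)$ in such a subfamily leaves $f^\star$ unchanged.

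With a spare neuron, exact recovery at $\sigma=0$ is impossible. Replacing $\mathrm{relu}(t)$ by $\frac12\mathrm{relu}(t+h)+\frac12\mathrm{relu}(t-h)$, with $h$ small, changes neither the norm nor the training outputs. This is why Theorem 1 is stated with a vanishing error.

### D. Elaboration on the main result

Theorems 2 and 3 and Corollary 2 below are nonasymptotic, so the width, the sparsity and $d$ may grow. In this subsection and its proofs, $C$ depends only on the depth bound $L$. We assume $p\ge2$ and $n\ge\max(2,\log p)$, and put
$$\zeta=\log^{5/2}(nd)/\sqrt n .$$
In the *regression model*, the observations are i.i.d., $(x_S,y)$ is independent of $x_{S^c}$, and $y$ is scaled so that $\mathbb P(|y|>t)\le2e^{-t^2/2}$. Nothing else is assumed about $y$.

**Theorem 2 (Sharp lower isometry).** *In the regression model, with probability at least $1-C/n$, every network of depth at most $L$ and any width satisfies*
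$$\|y-f_\theta\|\le\|y-f_\theta\|_n+\tau R_{S^c}(\theta)+C\zeta\big(1+|f_\theta(0)|+R(\theta)\big).$$

The dimension $p$ enters only through the middle term. Its coefficient is optimal, as the next theorem shows.

**Corollary 2 (Stability).** *In the teacher model, suppose $\tau\sqrt{\bar\kappa}<1$. With probability at least $1-C/n$, for all $\sigma\ge0$ and all noise vectors, every solution satisfies*
$$\|\hat f-f^\star\|\le\frac{2\sigma+C\zeta(\sigma+|f^\star(0)|+R^\star)}{1-\tau\sqrt{\bar\kappa}},\qquad R_{S^c}(\hat\theta)\le\sqrt{\bar\kappa}\,\|\hat f-f^\star\| .$$

**Theorem 3 (Deterministic equivalent).** *In the regression model, let $\mathcal A$ be of type (b) and $0\le\sigma\le2$. Define*
$$J=\inf_{\theta\in\mathcal A_S}\Big\{\tau R(\theta)+\big(\|y-f_\theta\|-\sigma\big)_+\Big\},\qquad \varepsilon=\frac{C\log^{5/2}(nd)}{\sqrt{\log p}}.$$
*If $\varepsilon\le1$, then with probability at least $1-C/n$ every solution satisfies*
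$$J\le\tau R_S(\hat\theta)+\big(\|y-\hat f\|-\sigma\big)_+\le\tau R(\hat\theta)+\varepsilon\le J+2\varepsilon. \tag{5}$$

In particular, the test error of an interpolating solution equals $\tau R_{S^c}(\hat\theta)$ up to $\varepsilon$.

Now let $\mathcal A$ contain all networks of depth at most $L$, where $L\ge1$. The $L^2$ closure $\mathcal B_t$ of $\{f_\theta:\theta\in\mathcal A_S,\ R(\theta)\le t\}$ is convex, since networks can be placed side by side. Let $f_t$ be the projection of $y$ onto $\mathcal B_t$, and let $\rho(t)=\|y-f_t\|$.

**Corollary 3 (Learning curve and benign overfitting).** *Fix the law of $(x_S,y)$ and let $p\to\infty$. The following limits hold in probability, uniformly over solutions.*

*(i) Let $\tau\to\tau_0\in(0,1]$ and $\sigma\le\rho(0)$. For all but countably many $\tau_0$, the function $\tau_0t+(\rho(t)-\sigma)_+$ has a unique minimizer $t_0\ge0$. In that case,*
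$$\|\hat f-f_{t_0}\|\to0,\qquad R_S(\hat\theta)\to t_0,\qquad R_{S^c}(\hat\theta)\to\frac{\rho(t_0)-\sigma}{\tau_0}.$$

*(ii) Let $\sigma=0$, $n/\log p\to\infty$ and $\log^5n=o(\log p)$. Then $\|\hat f-\mathbb E[y\mid x]\|\to0$, although $\hat f$ fits every noisy label.*

**Remark 2 (Sketch of the proofs).** Sampling reduces a network to one that uses few inputs. If these inputs were fixed in advance, the generalization gap would be a low-dimensional quantity. The gap is Lipschitz in the $k$th data column with constant $\ell_k/\sqrt n$, and this remains true after taking a supremum over networks. We expose the chosen columns in decreasing order of $\ell_k$ and take a union bound over every prefix. Summation by parts shows that choosing the columns gains at most about $\tau\sum_k\ell_k$. Wendel's theorem [23] gives the matching construction.

### E. Variable selection

Let $\iota=\min_{k\in S}\|f^\star-\mathbb E[f^\star\mid x_{-k}]\|$, which is positive when $f^\star$ depends on every variable in $S$. By (1), for $k\in S$,
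$$\ell_k(\hat\theta)\ge\|\hat f-\mathbb E[\hat f\mid x_{-k}]\|\ge\iota-\|\hat f-f^\star\|.$$
Theorem 1(i) with $\eta<\iota/2$ therefore gives $\{k:\ell_k(\hat\theta)>\iota/2\}=S$ with probability tending to one.

## III. Examples

We first show that two-layer networks need no incoherence.

**Proposition 1.** *Let $f^\star=\sum_{j=1}^ra_j^\star\,\mathrm{relu}(w_j^{\star\top}x+b_j^\star)$ have $a_j^\star=\pm1$, $w_j^\star\neq0$ and distinct hyperplanes. Let $\mathcal A$ be any class of depth one that contains it. Then Assumption 1 holds and $\bar\kappa<\infty$.*

*Moreover, fix a small $\delta>0$. For $\theta\in\mathcal A_S$ with $R(\theta)\le R^\star$, let $m_j$ be the total mass $\sum_v|a_v|\|w_v\|_1$ of the neurons for which $a_va_j^\star>0$ and $(w_v,b_v)/\|w_v\|_1$ is at distance less than $\delta$ from $\pm(w_j^\star,b_j^\star)/\|w_j^\star\|_1$. Then*
$$\Big(R(\theta)-\sum_jm_j\Big)+\sum_j\big|m_j-\|w_j^\star\|_1\big|\le C(\theta^\star,\delta)\,\|f_\theta-f^\star\|.$$

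Thus, above the threshold, the neurons of an arbitrarily wide two-layer solution cluster at those of the teacher. In the next example the threshold is explicit at every depth.

**Proposition 2.** *Let $f^\star=\beta^\top x+\sum_ja_j\,\mathrm{relu}(w_j^\top x+b_j)$, where $a_j=\pm1$, $w_j\ne0$, and $\beta,w_1,\dots,w_r$ have disjoint supports. Let $k_j=\|w_j\|_0$ and $\nu_j=\|w_j\|_1^2/\|w_j\|_2^2$. For a standard normal $G$, let $\alpha_j$ be the probability of $\{G>-b_j/\|w_j\|_2\}$, and let $V_j$ be the variance of $G$ given this event. For every class of type (b) containing the teacher, Assumption 1 holds and*
$$\|\beta\|_0+\sum_j\Big(\frac{k_j-\nu_j}{\alpha_j}+\frac{\nu_j}{\alpha_jV_j}\Big)\le\kappa\le\|\beta\|_0+\sum_j\frac{k_j}{\alpha_jV_j}.$$

The bounds agree when the nonzero entries of each $w_j$ have equal magnitude. Two cases stand out.

- For an $s$-sparse linear teacher, the threshold is $2s\log p$. Fitting a deep network of unlimited width costs nothing relative to the linear LASSO.
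- For bias-free neurons with equal magnitudes, $s$ nonzero weights in total and $\beta=0$, we have $\alpha_jV_j=(\pi-2)/(2\pi)$. The threshold is
$$n=\frac{4\pi}{\pi-2}\,s\log p\approx11.01\,s\log p .$$

In general, sparsity does not determine the threshold. The teacher $\mathrm{relu}(x_1)-\mathrm{relu}(x_1+h)$ has two nonzero input weights, but comparison with a constant gives $\kappa\ge16/h^2$ for type (b).

Deep teachers can also have finite thresholds.

**Proposition 3.** *Suppose that, for each input, all paths from it to the output of the teacher with nonzero weight product have the same sign. Suppose also that all neurons are strictly active at some point. Then Assumption 1 holds and $\bar\kappa<\infty$ for every class containing the teacher.*

## IV. Concluding Remarks

We found the exact sample size at which the LASSO stably identifies a ReLU network, and the limit of the unlimited-width estimator on both sides of the threshold. The results concern global minimizers and do not provide an efficient algorithm. They use independent Gaussian irrelevant inputs, and Theorem 3 is informative only when $\log^5(nd)\ll\log p$. It remains open to treat $p$ polynomial in $n$, and to characterize the deep teachers for which $\kappa$ is finite.

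## Appendix A. Analysis: proofs of Theorem 1 and Corollary 1

Let $Z$ be the $n\times(p-d)$ matrix of irrelevant inputs, with rows $z_i$. Gaussian concentration [24] gives, with probability at least $1-e^{-n/2}$,
$$\max_{k\le p}\|x_k\|_n\le2+\tau. \tag{6}$$
Two lemmas describe what the irrelevant inputs can do.

**Lemma 1.** *Suppose $16n+2d\le\sqrt p$, and let $e\in\mathbb R^n$ be independent of $Z$. With probability at least $1-2\exp(-n/2)$, there is $u$ with $Zu=e$ and*
$$\tau\|u\|_1\le\Big(1+\frac{C\log(n\log p)}{\log p}\Big)\|e\|_n .$$

**Lemma 2.** *Fix $r$ and $d$, and let $n,p\to\infty$ with $\tau$ bounded. There are numbers $\eta_p\to0$ and events $E_p$, with probability tending to one, on which (6) and the following hold. For all $u_1,\dots,u_r$ with $\nu:=\sum_j\|u_j\|_1\le1$, there are jointly distributed random variables $(i,x',g,e)$ such that:*

- *$i$ is uniform on $\{1,\dots,n\}$, $x'\sim\mathcal N(0,I_d)$, and $\|x_{i,S}-x'\|\le\eta_p$;*
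- *$g$ is independent of $x'$, and $\sum_j\|g_j\|\le\nu$;*
- *$u_j^\top z_i=g_j+e_j$ for all $j$, and $\sum_j\|e_j\|\le\tau\nu+\eta_p$.*

*Here the sample is held fixed.*

**Proof of Theorem 1(i).** For type (b), we have $\kappa=\bar\kappa\ge1$, and the claim follows from Corollary 2.

For type (a), choose an admissible $c>0$ with $\limsup c\tau<1$. It suffices to consider a sequence of samples in $E_p$, with $p\to\infty$ and $\sigma\to0$, and to show that any corresponding solutions satisfy $\|\hat f-f^\star\|+R_{S^c}(\hat\theta)\to0$.

Apply Lemma 2 to $u_v=\omega_v\hat w_{v,S^c}/R^\star$ for $v\in I$. Nodes with $\omega_v=0$ do not affect the output and can be ignored. Delete the irrelevant weights of $\hat\theta$, add $R^\star g_v/\omega_v$ to the bias of $v$, and perturb $v$ by
$$e'_v=R^\star e_v/\omega_v+\hat w_{v,S}^\top(x_{i,S}-x').$$
On input $x'$, this network outputs $\hat f(x_i)$. Since $\|\hat f-f^\star\|_n\le2\sigma$, its $L^2$ distance from $f^\star(x')$ is at most $\gamma:=2\sigma+R^\star\eta_p$, which tends to zero. Also,
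$$\sum_v\omega_v\|e'_v\|\le\tau R_{S^c}(\hat\theta)+2R^\star\eta_p .$$

Now condition on $g$, which leaves the law of $x'$ unchanged. By Markov's inequality, the conditional $L^2$ error is at most $\sqrt\gamma$ with probability at least $1-\gamma$. By Jensen's inequality, the conditional perturbation cost has mean at most the last display. Some value of $g$ therefore gives $\theta'\in\mathcal A_S$ and a perturbation $e'$ with
$$R(\theta')=R_S(\hat\theta),\qquad|e'|_{\theta'}\le\tau R_{S^c}(\hat\theta)+o(1),\qquad\|f_{\theta',e'}-f^\star\|\to0 .$$
Admissibility and $R(\hat\theta)\le R^\star$ yield
$$R^\star\le R_S(\hat\theta)+c\tau R_{S^c}(\hat\theta)+o(1)\le R^\star-(1-c\tau)R_{S^c}(\hat\theta)+o(1).$$
Hence $R_{S^c}(\hat\theta)\to0$.

Let $\hat\theta^0$ be $\hat\theta$ with $x_{S^c}$ fixed at zero. By (1) and (6), $f_{\hat\theta^0}(x')-\hat f(x_i)\to0$ in $L^2$, so $\|f_{\hat\theta^0}-f^\star\|\to0$. Finally, $\|\hat f-f_{\hat\theta^0}\|\le R_{S^c}(\hat\theta)\to0$. ∎

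**Proof of Theorem 1(ii).** Choose $c$ with $\limsup1/\tau<c<\sqrt\kappa$. Since $c$ is not admissible, there is $\gamma>0$ such that, for every $\sigma>0$, some $\theta\in\mathcal A_S$ and some perturbation $e$ satisfy
$$\|f_{\theta,e}-f^\star\|\le\sigma/2,\qquad R(\theta)+c|e|_\theta\le R^\star-2\gamma .$$
For type (b), the identity $\kappa=\bar\kappa$ gives such a pair with $f_{\theta,e}=f^\star$, which covers $\sigma=0$.

For each $i$, draw a copy of $e$ from its conditional law given $x_{i,S}$, independently across $i$ and independently of $Z$. By Lemma 1, weights on $S^c$ realize these values at every entry node. By the law of large numbers, with probability tending to one the resulting network is feasible and has norm at most $R^\star-2\gamma+o(1)$.

Every solution then has $R(\hat\theta)\le R^\star-\gamma$. By (3), $\|\hat f-f^\star\|$ is at least
$$c_0:=\inf\{\|f_\theta-f^\star\|:\theta\in\mathcal A_S,\ R(\theta)\le R^\star-\gamma\}.$$
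This is positive by Assumption 1 and does not depend on $\sigma$. ∎

**Proof of Corollary 1.** Proposition 1 gives Assumption 1 and $\kappa<\infty$. The negative statement follows from Theorem 1(ii), because the parameter error bounds $\|\hat f-f^\star\|$.

Let $\delta$ denote the parameter error under the best permutation, taken to be infinite if the signs cannot be matched. If the positive statement fails, there is a sequence of samples in $E_p$ and of solutions with $p\to\infty$, $\sigma\to0$, $\delta>0$ and $\sigma/\delta\to0$. We pass to subsequences freely.

*Step 1: $\delta\to0$.* The proof of Theorem 1(i) gives $R_{S^c}(\hat\theta)\to0$ and $f_{\hat\theta^0}\to f^\star$. By Proposition 1, each of the $r$ clusters eventually contains a neuron, and hence exactly one. After a permutation, $\hat a=a^\star$ and $(\hat w_j,\hat b_j)\to\pm(w_j^\star,b_j^\star)$ in $\ell_1$. Since $\mathrm{relu}(t)-\mathrm{relu}(-t)=t$, the vectors $a_j^\star(w_j^\star,b_j^\star)$ with a minus sign sum to zero. So there are none, and $\delta\to0$.

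*Step 2: a linearized identity.* Write
$$\hat w_{j,S}=w_j^\star+\delta D_j,\qquad\hat b_j=b_j^\star+\delta\beta_j,\qquad\hat w_{j,S^c}=\delta u_j .$$
We may assume that $D$, $\beta$, $\nu=\sum_j\|u_j\|_1$ and $\tau$ converge, and we use the same letters for the limits. Let $R'(D)$ be the directional derivative of $\|\cdot\|_1$ at $W^\star$. The definition of $\delta$ and the bound $R(\hat\theta)\le R^\star$ give
$$\|D\|_1+\|\beta\|_1+\nu=1,\qquad R'(D)+\nu\le0. \tag{7}$$

Apply Lemma 2 to the $u_j$. The laws of $(x',g,e)$ are tight, so we may take a weak limit. In the limit, $g$ is independent of $x'$, $\sum_j\|g_j\|\le\nu$, and $\sum_j\|e_j\|\le\tau\nu$.

Put $t_j=w_j^{\star\top}x'+b_j^\star$, which is almost surely nonzero. With probability tending to one, the teacher's and the solution's $j$th pre-activations at $x_i$ both have the sign of $t_j$. Also $\|\hat f-f^\star\|_n/\delta\le2\sigma/\delta\to0$. In the limit, therefore,
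$$\sum_ja_j^\star\mathbf 1\{t_j>0\}\,h_j=0\quad\text{a.s.},\qquad h_j:=D_j^\top x'+\beta_j+g_j+e_j. \tag{8}$$

*Step 3: a contradiction.* Condition on a value of $g$ for which (8) and $\sum_j\|e_j\|\le\tau\nu$ still hold. For small $\lambda>0$, consider the network with parameters $W^\star+\lambda D$ and $b^\star+\lambda(\beta+g)$. On the event that $\lambda|h_j|<|t_j|$ for all $j$, perturb neuron $j$ by $\lambda e_j$. Off this event, perturb it by $-\lambda(D_j^\top x'+\beta_j+g_j)$.

By (8), the output is exactly $f^\star$. The event has probability tending to one as $\lambda\to0$, so the perturbation costs at most $\lambda\tau\nu+o(\lambda)$. For an admissible $c$ with $c\tau<1$, we obtain $R'(D)+c\tau\nu\ge0$. With (7), this forces $\nu=0$, and so $g=e=0$.

Now compare (8) on the two sides of the $j$th hyperplane, near a point on no other hyperplane. This gives $(D_j,\beta_j)=0$ for every $j$, contradicting (7). ∎

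## Appendix B. Proof of Lemma 1 (upper bound)

Assume $e\ne0$ and put $\bar e=e/\|e\|_2$. Define $t$ by $\mathbb P(G>t)=8n/(p-d)$, which is at most $p^{-1/2}$. Gaussian tail estimates give
$$t^2\ge\max\{C^{-1}\log p,\ 2\log p-C\log(n\log p)\}.$$
By Chernoff's bound, with probability at least $1-\exp(-n)$, at least $4n$ columns of $Z$ have inner product greater than $t$ with $\bar e$. Take the first $4n$ of them. Their components orthogonal to $\bar e$ are independent standard Gaussian vectors in dimension $n-1$.

By Wendel's theorem [23], the convex hull of these components misses the origin with probability
$$\mathbb P\big(\mathrm{Bin}(4n-1,\tfrac12)\le n-2\big)\le\exp(-n/2).$$
Otherwise, a convex combination of the columns equals $t'\bar e$ with $t'\ge t$. Rescaling gives $Zu=e$ with $\|u\|_1\le\sqrt n\,\|e\|_n/t$. ∎

## Appendix C. Proof of Lemma 2 (lower bound)

It suffices to prove the claim with $C\eta$ in place of $\eta_p$, for each fixed $\eta\in(0,1)$, and then to let $\eta$ decrease slowly. Here $C$ depends on the bound on $\tau$.

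Let $m=\lceil\eta^{-2}\rceil$ and $M=rm$. Sample $m$ coordinates of $u_j$ with probabilities proportional to their magnitudes. By (6) and a variance calculation, some outcome gives an $m$-sparse $\tilde u_j$ with
$$\|\tilde u_j\|_1=\|u_j\|_1,\qquad\|Z(u_j-\tilde u_j)\|_n\le C\eta\|u_j\|_1 .$$
Choose $M$ distinct coordinates that contain all the supports. Sort the masses $\sum_j|\tilde u_{jk}|$ of these coordinates, and round them up to positive multiples of $\eta/M$. This gives $\mu_1\ge\dots\ge\mu_M>0$ with sum at most $\nu+\eta$. The number of possible profiles $\mu$ does not depend on $n$ or $p$.

For columns $Z_1,\dots,Z_M\in\mathbb R^n$, define
$$\Phi_\mu(Z_1,\dots,Z_M)=\inf\Big\{\eta^{-1}\|x_{i,S}-x'\|+\sum_{k=1}^M\mu_k\|(Z_k)_i-z'_k\|\Big\}.$$
The infimum is over couplings of a uniform index $i$ with $(x',z')\sim\mathcal N(0,I_{d+M})$. By the triangle inequality, $\Phi_\mu$ is $\mu_k/\sqrt n$-Lipschitz in $Z_k$.

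For independent Gaussian columns, $\mathbb E\Phi_\mu\to0$, because an empirical Gaussian measure in fixed dimension converges in expected quadratic Wasserstein distance. Condition on the relevant inputs and apply Lemma 3 with $t=\log n$. With probability tending to one, for every profile and every choice of distinct columns of $Z$,
$$\Phi_\mu<\tau\sum_k\mu_k+\eta .$$

Take a coupling that achieves this bound, and put $g_j=\tilde u_j^\top z'$ and $e_j=u_j^\top z_i-g_j$. Then $g$ is independent of $x'$ and $\|g_j\|\le\|u_j\|_1$. Moreover, $\|x_{i,S}-x'\|\le C\eta$ and $\sum_j\|e_j\|\le\tau\nu+C\eta$. ∎

## Appendix D. Proof of Theorem 2

By homogeneity, it suffices to prove
$$\|h\|-\|h\|_n\le\tau R_{S^c}(\theta)+C\zeta \tag{9}$$
for all $h=ay-f_\theta$ with $|a|+|f_\theta(0)|+R(\theta)\le1$. If $d=p$, this is Lemma 5, so assume $d<p$.

*Step 1: few inputs.* Work on the event (6). Apply Lemma 4 with $m=n$ and the norm $(\|\cdot\|^2+\|\cdot\|_n^2)^{1/2}$. Since $\tau\le\sqrt2$, this changes both sides of (9) by at most $C/\sqrt n$. We may therefore assume that $\theta$ uses at most $M=\min(n^{L+1},p-d)$ irrelevant inputs.

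*Step 2: few profiles.* Let $H=\log(nM)$ and $\eta=\min(1,H/\sqrt{\log p})$. List $M$ distinct irrelevant inputs, including those used, in decreasing order of $\ell_k$. Round each $\ell_k$ up to the grid $\{(1+\eta)^j/(nM):j\ge0\}$. The resulting profile $\mu$ satisfies
$$\sum_k\mu_k\le R_{S^c}(\theta)+\eta+1/n\le3 .$$
There are at most $CH/\eta$ relevant grid levels. A sorted profile is determined by the multiplicity of each level, so there are at most $\exp(CH^2/\eta)$ profiles.

*Step 3: the choice of columns.* Let $\mathcal H$ be the class in Lemma 5. Let $\mathcal H_\mu\subset\mathcal H$ be the subclass in which the $k$th irrelevant input has mass at most $\mu_k$. Condition on $(x_{i,S},y_i)_{i\le n}$ and set
$$\Phi_\mu(Z_1,\dots,Z_M)=\sup_{h\in\mathcal H_\mu}\big(\|h\|-\|h\|_n\big).$$
The population norm does not depend on which irrelevant inputs are used. By (1), $\Phi_\mu$ is $\mu_k/\sqrt n$-Lipschitz in $Z_k$.

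Every $\Phi_\mu$ is bounded by the supremum $\Phi$ over all of $\mathcal H$, and $\Phi\le2$. Lemma 5 gives $\mathbb E(\Phi-C\zeta)_+\le4n^{-3}$. By Markov's inequality, with probability at least $1-C/n$ over the conditioned data, $\mathbb E_Z\Phi_\mu\le C\zeta$ for all $\mu$.

Apply Lemma 3 with $t=CH^2/\eta$, where $C$ is large enough for a union bound over profiles. With probability at least $1-C/n$, for all profiles and all choices of distinct columns,
$$\Phi_\mu\le C\zeta+\sqrt{\frac{2(\log p+t)}n}\sum_k\mu_k .$$
The choice of $\eta$ gives $\tau\eta\le CH/\sqrt n$ and
$$\sqrt{\log p+t}-\sqrt{\log p}\le\min\big(\sqrt t,\ t/\sqrt{\log p}\big)\le CH .$$
Since $H/\sqrt n\le C\zeta$, inequality (9) follows. ∎

## Appendix E. Proofs of Theorem 3 and Corollaries 2 and 3

**Proof of Corollary 2.** By (3) and (4),
$$R_{S^c}(\hat\theta)\le R^\star-R_S(\hat\theta)\le\sqrt{\bar\kappa}\,\|\hat f-f^\star\| .$$
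By (1), $f^\star(x)$ is sub-Gaussian with scale $C(|f^\star(0)|+R^\star)$. Feasibility gives $\|\hat f-f^\star\|_n\le2\sigma$, and (6) then gives $|\hat f(0)|\le|f^\star(0)|+2\sigma+CR^\star$. After rescaling, Theorem 2 with response $f^\star(x)$ yields
$$\|\hat f-f^\star\|\le2\sigma+\tau\sqrt{\bar\kappa}\,\|\hat f-f^\star\|+C\zeta(\sigma+|f^\star(0)|+R^\star).$$
The event on which this holds does not involve the noise. Rearranging proves the claim. ∎

**Proof of Theorem 3.** Note that $\varepsilon$ is a constant multiple of $\zeta/\tau$, and that $J\le\|y\|\le2$.

Choose $\theta\in\mathcal A_S$ within $1/n$ of the infimum $J$. Then $R(\theta)+|f_\theta(0)|\le C/\tau$. The second part of Lemma 5 gives
$$\|y-f_\theta\|_n\le\|y-f_\theta\|+C\zeta/\tau,\qquad\|y\|_n\le C .$$
Let $e$ be the multiple of the training residual whose removal reduces the training error to at most $\sigma$, with $\|e\|_n=(\|y-f_\theta\|_n-\sigma)_+$. If the constant in $\varepsilon$ is large, then $\varepsilon\le1$ implies the hypothesis of Lemma 1. Use that lemma to realize $e$ through the skip connection. The resulting network is feasible, so
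$$\tau R(\hat\theta)\le J+C\zeta/\tau .$$
This is the last inequality in (5).

Feasibility and (6) now give $R(\hat\theta)+|\hat f(0)|\le C/\tau$. Theorem 2 yields
$$(\|y-\hat f\|-\sigma)_+\le\tau R_{S^c}(\hat\theta)+C\zeta/\tau,$$
which is the middle inequality. The first inequality follows from (3). ∎

**Proof of Corollary 3.** (i) The function $\rho$ is convex and nonincreasing. It is also 1-Lipschitz, because $\|f_\theta-f_\theta(0)\|\le R(\theta)$ and we may shrink $f_\theta$ toward $f_\theta(0)$. The minimizer fails to be unique only if $(\rho-\sigma)_+$ has slope $-\tau_0$ on an interval, which happens for countably many $\tau_0$. Continuity and $\sigma\le\rho(0)$ imply $\rho(t_0)\ge\sigma$.

Put $\hat t=R_S(\hat\theta)$. Every $g\in\mathcal B_t$ satisfies the projection inequality
$$\|y-g\|^2\ge\rho(t)^2+\|g-f_t\|^2 .$$
Apply it to $g=f_{\hat\theta^z}$ and average over $z$ to get
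$$\|y-\hat f\|^2\ge\rho(\hat t)^2+\|\hat f-f_{\hat t}\|^2. \tag{10}$$
Since $J=\min_t\{\tau t+(\rho(t)-\sigma)_+\}$, inequalities (5) and (10) show that $\hat t\to t_0$ and $\|y-\hat f\|\to\rho(t_0)$. Then (10) gives $\|\hat f-f_{\hat t}\|\to0$. The projection inequality also gives
$$\|f_{\hat t}-f_{t_0}\|^2\le|\rho(\hat t)^2-\rho(t_0)^2|\to0.$$
The limit of $R_{S^c}(\hat\theta)$ follows from $|\tau R(\hat\theta)-J|\le\varepsilon$.

(ii) Two-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure on $\mathbb R^d$ [25]. Applying this to $\mathrm{relu}(t)-\mathrm{relu}(t-1)$ shows that $J\to\|y-\mathbb E[y\mid x]\|$ as $\tau\to0$. By (5), $\|y-\hat f\|\le J+2\varepsilon$ with $\varepsilon\to0$. Pythagoras' theorem completes the proof. ∎

## Appendix F. Proofs of Propositions 1–3

Suppose that a bounded linear functional $T$ on $L^2$ satisfies $T(f^\star)=R^\star$ and $T(f_\theta)\le R(\theta)$ for all $\theta\in\mathcal A_S$. Then
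$$R^\star-R(\theta)\le\|T\|\,\|f_\theta-f^\star\|.$$
Hence Assumption 1 holds and $\bar\kappa\le\|T\|^2$. We build $T$ from averages of directional derivatives. An average against a smooth compactly supported density is bounded on $L^2$, by integration by parts.

**Proof of Proposition 1.** Let $H_j\subset\mathbb R^d$ be the $j$th hyperplane, and put $o_j=w_j^\star/\|w_j^\star\|_2$ and $s_j=\mathrm{sign}(w_j^\star)$. Let $X_j$ have a smooth density on $H_j$ whose compact support misses the other hyperplanes. If $d=1$, then $X_j$ is a point. Let $h$ be independent of $X_j$, with a smooth density supported in $(\eta/2,\eta)$. Define
$$T_j(f)=\mathbb E\,s_j^\top\big[\nabla f(X_j+ho_j)-\nabla f(X_j-ho_j)\big],\qquad T=\sum_ja_j^\star T_j .$$
Each $T_j$ vanishes on affine functions.

Let $U_j$ be the open set of normalized pairs $(w,b)$, with $\|w\|_1=1$, described in the proposition. Write $\phi=\mathrm{relu}(w^\top x+b)$. For small $\delta$, the sets $U_j$ are disjoint, and for sufficiently small $\eta$ the following hold.

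1. If $(w,b)\in U_j$, then $0\le T_j(\phi)\le1$, because $s_j^\top w$ and $o_j^\top w$ have the same sign.
2. If $(w,b)\in U_j$ and $k\ne j$, then $T_k(\phi)=0$, because the hyperplane of $\phi$ misses the $\eta$-neighborhood of the support of $X_k$.
3. If $(w,b)\notin\bigcup_kU_k$, then $|T_j(\phi)|\le\mathbb P(|w^\top X_j+b|\le\eta)\le1/(2r)$.

For the last bound, the probability vanishes when $|b|$ is large. On the remaining compact set it is upper semicontinuous in $(w,b)$ and decreases to zero with $\eta$. The convergence is therefore uniform, by Dini's theorem.

We have $a_j^\star T_j(f^\star)=\|w_j^\star\|_1$. For any $\theta\in\mathcal A_S$, put $m_0=R(\theta)-\sum_{j\ge1}m_j\ge0$. The three facts give
$$T(f_\theta)\le R(\theta)-m_0/2,\qquad a_j^\star T_j(f_\theta)\le m_j+m_0 .$$
The first inequality proves Assumption 1 and $\bar\kappa<\infty$. When $R(\theta)\le R^\star$, it also gives $m_0\le C\|f_\theta-f^\star\|$. The second then gives $m_j\ge\|w_j^\star\|_1-C\|f_\theta-f^\star\|$. Combining this with $\sum_{j\ge1}m_j\le R^\star$ proves the claim. ∎

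**Proof of Proposition 2.** Consider one neuron and drop the index $j$. Put $o=w/\|w\|_2$ and $t=o^\top x$. Decompose $s=\mathrm{sign}(w)$ as $\sqrt\nu\,o+s_\perp$, so that $\|s_\perp\|_2^2=k-\nu$. Let $A$ be the event that the neuron is active, let $m=\mathbb E[t\mid A]$, and let $\varphi$ be the normal density. Define
$$q_0(t)=\frac{(t-m)\mathbf 1_A}{\alpha V},\qquad\psi(t)=\frac1{\varphi(t)}\int_t^\infty q_0\varphi .$$
Then $\psi\ge0$, $\psi$ vanishes off $A$, and $t\psi-\psi'=q_0$. Gaussian integration by parts gives
$$\mathbb E\psi=\mathbb E[tq_0]=1,\qquad\mathbb E\psi^2+\mathbb E\psi'^2=\mathbb Eq_0^2=\frac1{\alpha V},$$
and
$$T_w(f):=\mathbb E[\psi(t)\,s^\top\nabla f]=\mathbb E[qf],\qquad q=(s_\perp^\top x)\psi(t)+\sqrt\nu\,q_0(t).$$
Thus $q$ is centered and $\|q\|^2\le k/(\alpha V)$. By (1), $|T_w(f_\theta)|\le R_{\mathrm{supp}(w)}(\theta)$. Also $T_w(\mathrm{relu}(w^\top x+b))=\|w\|_1$.

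Take
$$T(f)=\mathbb E[\mathrm{sign}(\beta)^\top\nabla f]+\sum_ja_jT_{w_j}(f).$$
The supports are disjoint, so $T(f_\theta)\le R(\theta)$ and $T(f^\star)=R^\star$. The functions representing the summands are independent and centered. Adding their squared norms gives the upper bound.

For the lower bound, replace $\beta$ by $\beta-\lambda\,\mathrm{sign}(\beta)$. From the pre-activation of each neuron, subtract
$$\lambda\Big(\frac{s_\perp^\top x}{\alpha}+\frac{\sqrt\nu\,(t-m)}{\alpha V}\Big).$$
Let $K$ be the claimed lower bound. For small $\lambda>0$, the norm decreases by exactly $\lambda K$. The first-order changes in the summands of $f^\star$ are independent and centered, and their squared norms add to $\lambda^2K$. The function therefore changes by $\lambda\sqrt K+o(\lambda)$ in $L^2$. By (4), $\kappa=\bar\kappa\ge K$. ∎

**Proof of Proposition 3.** Let $s_k$ be the common sign of the paths from input $k$. On a small ball where all neurons are active, $\partial_kf^\star=s_k\ell_k(\theta^\star)$. Let $T(f)$ be the average of $s^\top\nabla f$ against a smooth density supported in this ball. Then $T(f^\star)=R^\star$, and $T(f_\theta)\le R(\theta)$ by (1). ∎

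## Appendix G. Technical lemmas

**Lemma 3 (Selected columns).** *Let $Z_1,Z_2,\dots$ be at most $p$ independent $\mathcal N(0,I_n)$ vectors. Let $\Phi:(\mathbb R^n)^M\to\mathbb R$ be $\lambda_j$-Lipschitz in its $j$th argument, where $\lambda_1\ge\dots\ge\lambda_M>0$. For $t\ge1$, with probability at least $1-2e^{-t}$, all distinct $k_1,\dots,k_M$ satisfy*
$$\Phi(Z_{k_1},\dots,Z_{k_M})\le\mathbb E\Phi(Z_1,\dots,Z_M)+\sqrt{2(\log p+t)}\,\sum_j\lambda_j .$$

*Proof.* Let $\Phi_j$ be $\Phi$ with its last $M-j$ arguments integrated out. For a fixed tuple, define
$$Y_j=\sum_{l\le j}\frac{\Phi_l(Z_{k_1},\dots,Z_{k_l})-\Phi_{l-1}(Z_{k_1},\dots,Z_{k_{l-1}})}{\lambda_l}.$$
Given the earlier columns, the $l$th summand is a centered 1-Lipschitz function of $Z_{k_l}$. Gaussian concentration [24, Theorem 5.5] therefore gives $\mathbb Ee^{uY_j}\le e^{ju^2/2}$ for all real $u$.

Put $a=\sqrt{2(\log p+t)}$. Then $\mathbb P(Y_j>ja)\le p^{-j}e^{-jt}$. The variable $Y_j$ depends only on the first $j$ indices, for which there are at most $p^j$ choices. Hence $Y_j\le ja$ for all $j$ and all tuples, except with probability $\sum_je^{-jt}\le2e^{-t}$.

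On this event, with $\lambda_{M+1}=0$,
$$\Phi-\mathbb E\Phi=\sum_j(\lambda_j-\lambda_{j+1})Y_j\le a\sum_jj(\lambda_j-\lambda_{j+1})=a\sum_j\lambda_j .\qquad∎$$

**Lemma 4 (Sparsification).** *Let $\|\cdot\|_*$ be an $L^2$ norm with $\|x_k\|_*\le4$ for all $k$. For every network $\theta$ of depth at most $L$ and every integer $m\ge1$, there is a network $\tilde\theta$ of depth at most $L$ that uses at most $m^{L+1}$ inputs, has $R(\tilde\theta)=R(\theta)$ and $f_{\tilde\theta}(0)=f_\theta(0)$, and satisfies*
$$\|f_{\tilde\theta}-f_\theta\|_*+|R_{S^c}(\tilde\theta)-R_{S^c}(\theta)|\le\frac{5(L+1)R(\theta)}{\sqrt m}.$$

*Proof.* We may assume $R(\theta)=1$. Process the neurons in topological order. Absorb into the biases any neuron whose incoming weights all vanish. Rescale each remaining neuron so that its incoming weights have absolute sum one. The function and the path products are unchanged, and the output weights then also have absolute sum one.

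Let $h_u$ be the value of node or input $u$. By (1), $\|h_u-h_u(0)\|_*\le4$. The pre-activation of $v$ is
$$g_v=g_v(0)+\sum_uw_{vu}\big(h_u-h_u(0)\big).$$
Independently at each $v$, draw $m$ parents with probabilities $|w_{vu}|$. Replace the sum by the average of $\mathrm{sign}(w_{vu})(\tilde h_u-h_u(0))$ over the draws, where $\tilde h_u$ is the new value of $u$. This preserves the norm and all values at the origin. At most $m^{L+1}$ inputs remain connected to the output.

The draws at $v$ are independent of those at its ancestors. A variance calculation gives
$$\mathbb E\|\tilde g_v-g_v\|_*\le\max_u\mathbb E\|\tilde h_u-h_u\|_*+4/\sqrt m ,$$
where $u$ ranges over the parents of $v$. The path mass $\nu_v\in[0,1]$ that reaches $v$ from $S^c$ satisfies $\nu_v=\sum_u|w_{vu}|\nu_u$. Its error obeys the same recursion, with $1/\sqrt m$ in place of $4/\sqrt m$. Since ReLU is 1-Lipschitz, iterating over at most $L+1$ levels bounds the expected total error by $5(L+1)/\sqrt m$. Some outcome attains this bound. ∎

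**Lemma 5 (Few inputs).** *In the regression model, fix $M\le n^{L+1}$ irrelevant inputs. Let $\mathcal H$ consist of the functions $ay-f_\theta$, where $\theta$ has depth at most $L$, uses only these inputs and those in $S$, and satisfies $|a|+|f_\theta(0)|+R(\theta)\le1$. With probability at least $1-2n^{-3}$,*
$$\sup_{h\in\mathcal H}(\|h\|-\|h\|_n)\le C\zeta .$$
*For each fixed $h\in\mathcal H$, we also have $\|h\|_n-\|h\|\le C\zeta$ with probability at least $1-2n^{-3}$.*

*Proof.* Let $D=d+M+1$ and $B=C\sqrt{\log(nD)}\ge1$. Clip $y$ and each input to $[-B,B]$. With probability at least $1-n^{-3}$, the sample is unchanged. By (1), every population norm changes by at most $1/n$. We may therefore work on the cube, where $|h|\le B$.

Let $\mathcal G_l$ be the class of networks of depth at most $l$ and norm at most one that vanish at the origin. Let $\mathfrak R_l$ be its worst-case Rademacher complexity on the cube. Then $\mathfrak R_0\le B\sqrt{2\log(2D)/n}$.

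The class $\mathcal G_{l+1}$ lies in the absolutely convex hull of
$$\{\mathrm{relu}(g+b)-\mathrm{relu}(b):g\in\mathcal G_l,\ |b|\le B\}.$$
Indeed, $|g|\le B$, so larger biases give nothing new, and $b=B$ gives $g$ itself. The contraction inequality yields $\mathfrak R_{l+1}\le2\mathfrak R_l+3B/\sqrt n$. Hence $\mathcal H$ has worst-case complexity $\mathfrak R\le C\log(nd)/\sqrt n$.

We use Theorem 1 of [17] for the square loss. It states that, for a class bounded by $B$ with worst-case Rademacher complexity $\mathfrak R$, with probability at least $1-\delta$ every $h$ satisfies
$$\|h\|^2\le\|h\|_n^2+C\big(\gamma\|h\|_n+\gamma^2\big),\qquad\gamma=\mathfrak R\log^{3/2}n+B\sqrt{\log(1/\delta)/n}.$$
Take $\delta=n^{-3}$. Then $\gamma\le C\zeta$, and taking square roots gives the first claim.

For fixed $h$, we have $\mathrm{Var}(h^2)\le B^2\|h\|^2$. Bernstein's inequality gives $\|h\|_n\le\|h\|+CB\sqrt{\log n/n}$ with probability at least $1-n^{-3}$. ∎

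## References

[1] G. Li, G. Wang and J. Ding, "Provable identifiability of two-layer ReLU neural networks via LASSO regularization," *IEEE Trans. Inf. Theory*, 2023. arXiv:2305.04267.

[2] R. Tibshirani, "Regression shrinkage and selection via the lasso," *J. R. Stat. Soc. B*, 1996.

[3] D. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, 2009.

[4] M. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, 2009.

[5] F. Koehler, L. Zhou, D. Sutherland and N. Srebro, "Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting," *NeurIPS*, 2021.

[6] G. Wang, K. Donhauser and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," *AISTATS*, 2022.

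[7] F. Bach, "Breaking the curse of dimensionality with convex neural networks," *J. Mach. Learn. Res.*, 2017.

[8] J. Feng and N. Simon, "Sparse-input neural networks for high-dimensional nonparametric regression and classification," arXiv:1711.07592.

[9] V. Dinh and L. S. T. Ho, "Consistent feature selection for analytic deep neural networks," *NeurIPS*, 2020.

[10] X. Ma, S. Sardy, N. Hengartner, N. Bobenko and Y. T. Lin, "A phase transition for finding needles in nonlinear haystacks with LASSO artificial neural networks," arXiv:2201.08652.

[11] Y. Wang, Y. Hua, E. Candès and M. Pilanci, "Overparameterized ReLU neural networks learn the simplest models: Neural isometry and exact recovery," arXiv:2209.15265.

[12] V. Erba, E. Troiani, L. Zdeborová and F. Krzakala, "The nuclear route: Sharp asymptotics of ERM in overparameterized quadratic networks," 2025.

[13] L. Zhou, Z. Dai, F. Koehler and N. Srebro, "Uniform convergence with square-root Lipschitz loss," *NeurIPS*, 2023.

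[14] P. Wojtaszczyk, "Stability and instance optimality for Gaussian measurements in compressed sensing," *Found. Comput. Math.*, 2010.

[15] B. Neyshabur, R. Tomioka and N. Srebro, "Norm-based capacity control in neural networks," *COLT*, 2015.

[16] A. Barron and J. Klusowski, "Complexity, statistical risk, and metric entropy of deep nets using total path variation," arXiv:1902.00800.

[17] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[18] N. Tsikouras, Y. Pantis, I. Mitliagkas and C. Tzamos, "A derandomization framework for structure discovery: Applications in neural networks and beyond," arXiv:2510.19382.

[19] C. Wei and T. Ma, "Improved sample complexities for deep neural networks and robust classification via an all-layer margin," *ICLR*, 2020.

[20] V. Duval and G. Peyré, "Exact support recovery for sparse spikes deconvolution," *Found. Comput. Math.*, 2015.

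[21] L. Del Grande, C. Brune and M. Carioni, "A dual certificate approach to sparsity in infinite-width shallow neural networks," arXiv:2603.17785.

[22] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, 1985.

[23] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, 1962.

[24] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[25] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Networks*, 1991.
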